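# On the Convexification of Smooth Unconstrained Problems with Two or Three Objectives, and Its Failure for Six

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when an unconstrained multiobjective problem with smooth, positive and coercive objectives is a convex problem in disguise. By this we mean that one change of variables, together with increasing transformations of the objectives, gives all objectives positive definite Hessians on a convex domain. For two objectives, we show that this is possible exactly when a local second order condition holds at all Pareto critical points, and that the $p$-th power transformation then suffices in the image space. The same holds for three objectives under a rank condition which is generic for at least three variables. For $m\ge6$ objectives and at least $m+2$ variables the statement is false. There are problems satisfying both conditions whose objectives are not even quasiconvex under any continuous parametrization by a convex set, although a power transformation makes all their efficient points supported. The cases of four and five objectives remain open.

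**Key words:** multiobjective optimization, hidden convexity, power transformation, supportedness, Pareto critical point

## 1 Introduction

We consider multiobjective optimization problems

$$(MOP)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in\mathbb R^n,$$

where, throughout the paper, $f_1,\dots,f_m$ are smooth ($C^\infty$), positive and coercive. They need not be convex or quasiconvex.

Neussel and Stein [11] use two devices to bring nonconvex problems within reach of the weighted sum method. The first is a component-wise monotone transformation (CMT) $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))$ of the image space [10], in particular the power transformation $\Phi^p(y)=(y_1^p,\dots,y_m^p)$. The second is a parametrization $\Gamma$ of the feasible set by a convex set, in their case a polytope [11, Section 4.4]. They prove that a strictly and properly efficient point satisfying a second order condition becomes supported, that is, minimizes a weighted sum, once $p$ is large. Earlier, Li [7] had convexified the nondominated set by powers, assuming that it is a smooth graph. These results concern the image set. They leave open whether the two devices can remove the nonconvexity of the problem itself, so that

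$$\min\ \Phi(f(\Gamma(u)))\quad\text{s.t.}\quad u\in C$$

has convex objectives on a convex set $C$.

For one objective the answer is classical. By the Morse lemma and the gradient flow, a coercive function whose critical points are all nondegenerate minimizers is a convex quadratic in suitable coordinates (cf. [9]). For several objectives, one coordinate system must serve all of them. The Pareto critical set, which replaces the critical point, goes back to Smale [12]. Hamada et al. [5] show that it is a smooth simplex for strongly convex problems under a rank condition. They also propose to look for transformations that make a problem strongly convex.

Our main result, Theorem 4.5, decides this question for two objectives, and for three objectives under that rank condition. Positive definite Hessians can be achieved on the whole domain if and only if a second order condition holds at every Pareto critical point. Nothing is required at any other point, and $\Phi^p$ is as powerful as all smooth CMTs together. Theorem 5.1 shows that the characterization fails for six or more objectives, even with the rank condition and even if $\Gamma$ may use additional variables.

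Section 2 collects definitions and classical tools. Section 3 reduces the question, for any $m$, to the construction of a chart of the efficient set. Section 4 constructs this chart for two and three objectives. Section 5 contains the counterexample, and Section 6 closes with open questions.

## 2 Preliminaries

### 2.1 Critical Points

Let $[m]=\{1,\dots,m\}$. We denote by $\Delta\subseteq\mathbb R^m$ the unit simplex with vertices $e_i$, and put $T=\{\omega\in\mathbb R^m\mid\sum_i\omega_i=0\}$. Inequalities and powers of vectors are meant component-wise.

**Definition 2.1.** A pair $(x,\lambda)\in\mathbb R^n\times\Delta$ is *critical* if $\sum_i\lambda_i\nabla f_i(x)=0$. The point $x$ is then called *Pareto critical*, and $S$ denotes the set of these points.

By Gordan's theorem, $x\notin S$ holds if and only if all objectives have a common ascent direction at $x$. Hence efficient points lie in $S$. Minimizing $\sum_if_i$ over the compact set $\{f\le f(x)\}$ therefore shows that

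$$\text{for every }x\in\mathbb R^n\text{ there is }s\in S\text{ with }f(s)\le f(x).\tag{2.1}$$

We use the following second order condition and rank condition.

**(SOC)** For every critical pair $(x,\lambda)$ and every $v\ne0$ with $\lambda_i\nabla f_i(x)^\top v=0$ for all $i\in[m]$, one has $\sum_i\lambda_i\,v^\top D^2f_i(x)v>0$.

**(RC)** For every $x\in S$, the matrix $Df(x)$ has rank $m-1$.

For positive multipliers, (SOC) is the unconstrained case of the second order condition in [11]. For $n\ge 2m-3$, the matrices of rank at most $m-2$ have codimension $2(n-m+2)>n$, so (RC) is generic by Thom's transversality theorem.

### 2.2 Convexifiability

**Definition 2.2.**

(a) $MOP$ is *convexifiable* if there are an open convex set $C\subseteq\mathbb R^n$, a smooth diffeomorphism $\Gamma:C\to\mathbb R^n$ and smooth functions $\varphi_i$ with $\varphi_i'>0$ such that all $\varphi_i\circ f_i\circ\Gamma$ have positive definite Hessians on $C$.

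(b) $MOP$ is *power convexifiable* if this holds with $\varphi_i(t)=t^p$ for some $p\ge1$.

In (b), the same $\Gamma$ then works for every larger exponent.

**Lemma 2.3.** *If $MOP$ is convexifiable, then (SOC) holds.*

*Proof.* Let $(x,\lambda)$ be critical and put $w_i=\lambda_i/\varphi_i'(f_i(x))$. Then $x$ is a critical point of $\sum_iw_i\,\varphi_i\circ f_i$, with Hessian

$$\sum_i\lambda_i\Big(D^2f_i+\frac{\varphi_i''}{\varphi_i'}\nabla f_i\nabla f_i^\top\Big).\tag{2.2}$$

Definiteness of a Hessian at a critical point does not depend on the coordinates, so (2.2) is positive definite. Its rank-one terms vanish on the vectors $v$ in (SOC). ∎

### 2.3 Three Classical Tools

The first tool is a uniform version of the Finsler–Debreu lemma [2]. Its use for convexifying a single function goes back to Fenchel [3].

**Lemma 2.4.** *Let the symmetric matrices $Q_t,P_t$ depend continuously on a parameter in a compact metric space. If $P_t$ is positive semidefinite and $Q_t$ is positive definite on $\ker P_t$ for all $t$, then $Q_t+cP_t$ is positive definite for all $t$ once $c$ is large.*

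*Proof.* Otherwise there are parameters $t_c$ and unit vectors $v_c$ with $v_c^\top(Q_{t_c}+cP_{t_c})v_c\le0$ and $c\to\infty$. A cluster point $(t,v)$ satisfies $P_tv=0$ and $v^\top Q_tv\le0$, a contradiction. ∎

The second is a version of the Tietze–Nakajima theorem (cf. [1]).

**Lemma 2.5.** *Let $D\subseteq\mathbb R^k$ be compact and connected, and let $u$ be a local diffeomorphism from a neighborhood of $D$ into $\mathbb R^k$. Suppose that each point of $D$ has a neighborhood in $D$ which $u$ maps homeomorphically onto a convex set. Then $u$ is injective on $D$, and $u(D)$ is convex.*

*Proof.* Measure paths in $D$ by the length of their images. Two distinct points are joined by a path of finite length, hence by a shortest one (Arzelà–Ascoli), and its length is positive. When parametrized with constant speed, its image is locally affine and therefore affine. ∎

We will also use that a local diffeomorphism which is injective on a compact set is injective on a neighborhood of that set.

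**Theorem 2.6** (Warren [13]). *For $M\ge k$, any $M$ real polynomials of degree at most $d$ in $k$ variables attain at most $(4edM/k)^k$ sign vectors in $\{-1,1\}^M$.*

## 3 Reduction to the Efficient Set

In this section $m$ is arbitrary. We parametrize $S$ by weights and show that it suffices to convexify the problem on $S$.

### 3.1 Weighted Sums of Powers

**Lemma 3.1.** *Under (SOC), the set $S$ is compact and the following holds for all large $p$. For each $w\in\Delta$, the function $w^\top f^p$ has exactly one critical point, and this is a global minimizer with positive definite Hessian. These points form $S$ as $w$ varies. In particular, $\Phi^p$ makes every efficient point supported.*

*Proof.* For every $p$, the critical points of the functions $w^\top f^p$ form $S$. At such a point the Hessian is a positive multiple of (2.2), with $\varphi_i''/\varphi_i'=(p-1)/f_i$. Let $Q$ be compact. By Lemma 2.4, for large $p$ all critical points in $Q$ of all $w^\top f^p$ are nondegenerate local minimizers.

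If all critical points in a compact sublevel set are of this type, then each component of the set contains exactly one of them. Indeed, their basins under the negative gradient flow are disjoint, relatively open, and cover the component.

Let $x\in S$, let $c$ bound all $f_i$ on the segment $[0,x]$, and choose $p$ for $Q=\{\min_if_i\le c\}$. Choose $w\in\Delta$ such that $x$ is critical for $w^\top f^p$. The set $\{w^\top f^p\le c^p\}$ lies in $Q$ and contains $[0,x]$. Hence $w^\top f^p(x)\le w^\top f^p(0)$, so $f_i(x)\le f_i(0)$ for some $i$. Thus the closed set $S$ is bounded.

Now choose $p$ for $Q=S$. Any two points lie in one component of a sufficiently large sublevel set, so the assertion follows. ∎

### 3.2 Convex Charts

Assume $m\ge2$, (SOC) and (RC). Fix $g=f^{p_0}$ as in Lemma 3.1, and let $x(w)$ be the critical point of $w^\top g$, with Hessian $H(w)$. By the implicit function theorem, $x(\cdot)$ extends smoothly to a convex open neighborhood $W$ of $\Delta$ in its affine hull. We shrink $W$ so that $H(w)$ remains positive definite and $\ker Dg(x(w))^\top=\mathbb Rw$. Then

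$$\langle\omega,\tilde\omega\rangle_w:=\omega^\top Dg(x(w))\,H(w)^{-1}Dg(x(w))^\top\tilde\omega$$

is an inner product on $T$. Put $y(w):=g(x(w))$. From $Dx(w)\omega=-H^{-1}Dg^\top\omega$ and $w^\top Dg=0$ we obtain

$$dy_i(w)\,\omega=\langle w-e_i,\omega\rangle_w,\qquad\omega\in T.\tag{3.1}$$

Thus $dy_i$ vanishes only at $e_i$. For fixed $\bar w\in\Delta$, the differential of $\bar w^\top y$ is $\langle w-\bar w,\cdot\rangle_w$. Consequently,

$$\bar w\text{ is the unique minimizer of }\bar w^\top y\text{ on }W,\text{ with positive definite Hessian.}\tag{3.2}$$

**Definition 3.2.** A *convex chart* is a diffeomorphism $u$ from a neighborhood of $\Delta$ in $W$ onto an open subset of an $(m-1)$-dimensional affine space such that

(a) $u(\Delta)$ is convex, and

(b) in the coordinates $u$, the Hessian of each $y_i$ is positive definite on $\ker dy_i$ at every point of $u(\Delta)$.

**Lemma 3.3.** *If a convex chart exists, there are $p\ge1$ and coordinates on a neighborhood of $S$ in which $S$ is convex and all $f_i^p$ have positive definite Hessians on $S$.*

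*Proof.* Let $\Pi$ be the orthogonal projection onto $T$. By (3.1), $\omega^\top D(\Pi y)(w)\omega=-\langle\omega,\omega\rangle_w$. Hence $\Pi y$ is a diffeomorphism from the convex set $W$ onto an open subset of $T$.

Near $S$, the map $\tilde w=(\Pi y)^{-1}\circ\Pi g$ is a submersion with $\tilde w(x(w))=w$. Let the columns of $E(w)$ be a smoothly varying basis of $\ker D\tilde w(x(w))$, and for $\xi$ near $S$ put
$$z(\xi)=E(\tilde w(\xi))^\top\big(\xi-x(\tilde w(\xi))\big).$$
The map $(\tilde w,z)$ sends $x(w)$ to $(w,0)$ and has an invertible derivative there. It therefore defines coordinates near $S$.

In these coordinates the differences $g_i-g_j$ do not depend on $z$. So at $(w,0)$ all pure $z$-derivatives of $g_i$ equal those of $w^\top g$, with the weights held fixed. It follows that $\nabla_zg_i(w,0)=0$ for all $w$, and that $D_z^2g_i(w,0)$ is positive definite.

Now replace $w$ by the convex chart $u$. Then $S$ becomes the convex set $u(\Delta)\times\{0\}$. On this set the Hessian of $g_i$ is block diagonal, and hence positive definite on $\ker dg_i$. The Hessian of $f_i$ is then positive definite on $\ker df_i$ as well, and Lemma 2.4 provides $p$. ∎

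### 3.3 Extension to the Whole Space

The next lemma explains why no condition is needed outside $S$. The idea is to compress the complement of a convex neighborhood of $S$ into a thin shell. The level sets of all objectives then inherit the curvature of the shell.

**Lemma 3.4.** *Let $S$ be compact and $F=f^p$. Suppose that in some coordinates near $S$, the set $S$ is convex and all $F_i$ have positive definite Hessians on $S$. Then $MOP$ is power convexifiable with exponent $p$ and a bounded set $C$.*

*Proof.* We shrink the coordinate neighborhood to a convex set $U$ on which the Hessians are positive definite. Segments and Hessians in $U$ refer to these coordinates. Choose a smooth function $\psi$ with positive definite Hessian such that $B=\{\psi\le0\}$ is a compact subset of $U$ and $\psi<0$ on $S$. For example, mollify the distance to $S$, subtract a small constant and add a much smaller quadratic.

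*The flow.* For $x\in\partial B$, take $s$ from (2.1). By strict convexity, $x-s$ is an ascent direction at $x$ for $\psi$ and for all $F_i$. A partition of unity now gives a smooth vector field $V$ on $\mathbb R^n\setminus S$ with $dF_i(V)>0$ for all $i$, and with $d\psi(V)>0$ on $\partial B$. We scale $V$ to be bounded.

Each trajectory meets $\partial B$ at most once, and trajectories starting there exist for all positive times. Every backward trajectory from outside $B$ reaches $\partial B$, because $dF_1(V)$ has a positive lower bound on each compact set $\{F_1\le c\}\setminus\operatorname{int}B$. For small $r_0>0$, the flow is thus a diffeomorphism $\Theta$ from $\partial B\times(-2r_0,\infty)$ onto a neighborhood of $\mathbb R^n\setminus\operatorname{int}B$.

We take $r_0$ so small that the collar $\Theta(\partial B\times[-r_0,r_0])$ lies in $U$, and write $(\sigma,r)=\Theta^{-1}$ there. On $\partial B$, the Hessian of $r$ restricted to $\ker dr$ is a positive multiple of that of $\psi$. By Lemma 2.4, after decreasing $r_0$, there is $c>0$ such that on the collar

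$$\ddot r\ge2c|v|^2-\dot r^2/c.\tag{3.3}$$

Here dots denote derivatives along a line with direction $v$.

*The parametrization.* Let $h$ be smooth and nondecreasing, with $h=1$ on $(-\infty,0]$ and $r_1:=\int_0^\infty dt/h(t)<r_0$. The solution of $\tau'=h(\tau)$, $\tau(0)=0$, maps $(-\infty,r_1)$ diffeomorphically onto $\mathbb R$. Put $C=B\cup\{0<r<r_1\}$. Let $\Gamma$ be the inverse coordinate map on $B$, and let $\Gamma=\Theta(\sigma,\tau(r))$ on the rest of $C$. Since $\tau(r)=r$ for $r\le0$, this is a diffeomorphism onto $\mathbb R^n$. The sets $B\cup\{0<r\le r'\}$ with $0<r'<r_1$ are convex by (3.3) and Lemma 2.5, so $C$ is convex.

*The choice of $h$.* Let $G=F_i\circ\Theta$, so that $G_t>0$. At a point with $r\ge0$ and $t=\tau(r)\ge r$, the chain rule gives the second derivative of $G(\sigma,\tau(r))$ in direction $v$ as

$$E(v)+(h-1)\big(G_t\ddot r+2\dot r\,d_\sigma G_t(\dot\sigma)\big)+(h^2-1)G_{tt}\dot r^2+hh'G_t\dot r^2.\tag{3.4}$$

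Here $E(v)$ is the value obtained by formally setting $h=1$ and $h'=0$. It is a quadratic form depending continuously on $(\sigma,r,t)$ and not on $h$. For $r=t=0$ it is the Hessian of $F_i$. Hence there is $\delta\in(0,r_0/2)$ such that $E$ is positive definite for $0\le r\le t\le\delta$.

By compactness of the collar, (3.3) and Young's inequality, there are smooth positive functions $a(t),b(t)$, independent of $i$ and $h$, with $G_t\ge a$, $|G_{tt}|\le b$, $E(v)\ge-b|v|^2$ and
$$G_t\ddot r+2\dot r\,d_\sigma G_t(\dot\sigma)\ge ca|v|^2-b\dot r^2.$$
So (3.4) is at least
$$E(v)+(h-1)ca|v|^2+\big(ahh'-2b(h^2-1)\big)\dot r^2.$$
Set $h^2-1=\chi(t)\exp\int_0^t4b/a$, where $\chi$ is smooth, nondecreasing and zero on $(-\infty,0]$. Then the last term is nonnegative. Choose $\chi$ so large on $[\delta,\infty)$ that $(h-1)ca>b$ holds there and that $r_1<r_0$. Then (3.4) is positive for all $v\neq0$. ∎

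Lemmas 3.3 and 3.4 together give the reduction.

**Theorem 3.5.** *Let $m\ge2$ and assume (SOC) and (RC). If a convex chart exists, then $MOP$ is power convexifiable.*

## 4 Two and Three Objectives

For $m=2$ the identity is a convex chart, by (3.1) and (3.2). For $m=3$, we will obtain property (b) from a central projection of the nondominated set. The difficulty is property (a), since the third objective may oscillate along the edge where the other two compete. To bend the three edges outwards, we reweight the level curves of each objective. Different components of one level set may receive different weights. This reweighting enters only the chart, and not the transformation $\Phi$.

Until Theorem 4.5 we assume $m=3$, (SOC) and (RC). We subtract constants so that $y_i(e_i)=0$, and hence $y_i>0$ elsewhere. The triple $(i,j,k)$ always denotes a permutation of $(1,2,3)$. On the oriented edge
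$$E_{ij}:\quad w=(1-s)e_i+se_j,\qquad0\le s\le1,$$
a prime denotes $d/ds$. By (3.1),

$$y_i'=s\,|e_j-e_i|_w^2,\qquad y_j'=-(1-s)\,|e_j-e_i|_w^2.\tag{4.1}$$

### 4.1 Reweighting the Level Curves

**Lemma 4.1.** *For every $N>0$ there are six smooth functions $H_{ij}:(0,\infty)\to\mathbb R$ with positive derivatives such that, on each $E_{ij}$,*
$$\big(H_{ij}(y_i)\big)'\ \ge\ N+\big|\big(H_{kj}(y_k)\big)'\big|,\qquad0<s\le1.$$

*Proof.* We fix $j$ and construct $H_{ij}$ and $H_{kj}$ together. By (4.1), on both edges ending at $e_j$ the function $r=\sqrt{y_j}$ is smooth in $s\in[0,1]$, with $r'<0$. Hence there is a smooth function $R_i$ on $(0,\infty)$, with negative derivative, such that $R_i(y_i)=r$ on $E_{ij}\setminus\{e_i\}$. Define $R_k$ in the same way using $E_{kj}$.

On $E_{ij}$ put $\varrho=R_k(y_k)$. We claim that

$$\varrho<r\ \text{ for }s<1,\qquad|\varrho'|<|r'|\ \text{ at }s=1.\tag{4.2}$$

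Suppose that $\varrho\ge r>0$ at some $w\in E_{ij}$. Then $0<y_k(w)<y_k(e_j)$, so some $\bar w$ in the relative interior of $E_{kj}$ satisfies $y_k(\bar w)=y_k(w)$ and $y_j(\bar w)=\varrho^2\ge y_j(w)$. This gives $\bar w^\top y(w)\le\bar w^\top y(\bar w)$, contrary to (3.2).

For the second claim, put $\omega_i=e_j-e_i$ and $\omega_k=e_j-e_k$. In the inner product at $e_j$, equations (3.1) and (4.1) give
$$r'=-\frac{|\omega_i|}{\sqrt2},\qquad\varrho'=-\frac{\langle\omega_k,\omega_i\rangle}{\sqrt2\,|\omega_k|}$$
at $s=1$. The strict Cauchy–Schwarz inequality completes the proof of (4.2).

Set $H_{ij}=-Ae^{qR_i}$ and $H_{kj}=-Ae^{qR_k}$. The required inequality becomes
$$Aq\big(e^{qr}|r'|-e^{q\varrho}|\varrho'|\big)\ge N.$$
By (4.2), the bracket is positive on a fixed neighborhood of $s=1$ for every $q>0$, and on the rest of $[0,1]$ for large $q$. The same holds on $E_{kj}$ with $i$ and $k$ exchanged. It remains to take $A$ large. ∎

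The next lemma switches this weight off on the level curves where it would do harm.

**Lemma 4.2.** *Let $Z\subseteq E_{ij}\setminus\{e_j\}$ be compact, with $y_k'<0$ on $Z$. Then there is a function $\theta$ with values in $[0,1]$, defined near $\Delta$, which is locally a smooth function of $y_k$, vanishes on $Z$, and equals $1$ on $E_{kj}$.*

*Proof.* Rotating the Euclidean gradient of $y_k$ by a right angle gives a vector field $J$ tangent to its level curves. We choose the sense of rotation so that $J$ crosses the line of an edge towards $\Delta$ wherever $y_k$ has positive derivative along the cycle $e_k\to e_j\to e_i\to e_k$. This happens on $E_{kj}\setminus\{e_k\}$ and on $Z$. Hence a trajectory through any of these points lies outside $\Delta$ immediately before reaching it.

Let $\gamma$ be the trajectory with $\gamma(0)=w\in Z$, and let $[0,t_1]$ be the maximal interval on which it stays in $\Delta$. We have $t_1<\infty$. Otherwise $\gamma$ would remain in a compact part of a regular level curve and thus be periodic, although it lies outside $\Delta$ just before time $0$. The same entry property shows that $\gamma$ is injective on $[0,t_1]$ and does not meet $E_{kj}$ there.

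Choose $t_-<0$ and $t_+>t_1$ so that $\gamma([t_-,t_+])$ is an embedded arc which misses $E_{kj}$ and has both endpoints outside $\Delta$. Put $c=y_k(w)$. For small $\eta$, the flow time and $y_k$ are coordinates on a rectangle $Q\cong[t_-,t_+]\times[c-\eta,c+\eta]$ around this arc. The rectangle misses $E_{kj}$, and its two ends miss $\Delta$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero near $c$, and one outside $(c-\eta/2,c+\eta/2)$. The function equal to $\chi(y_k)$ on $Q$ and to $1$ elsewhere is locally a smooth function of $y_k$ near $\Delta$. It vanishes near $w$ and equals $1$ on $E_{kj}$. By compactness of $Z$, a finite product of such functions is the desired $\theta$. ∎

**Lemma 4.3.** *There are functions $L_1,L_2,L_3$ near $\Delta$ such that $L_i$ is locally a smooth nondecreasing function of $y_i$ and, on each $E_{ij}$,*

$$(\log y_i+L_i)'>(\log y_k+L_k)',\qquad0<s\le1.\tag{4.3}$$

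*Proof.* Choose $N$ with $|(\log y_k)'|\le N-2$ on all $E_{ij}$, and apply Lemma 4.1. Choose $M$ with $|(H_{kj}(y_k))'|\le M$ on all $E_{ij}$. By (4.1), there is $\varepsilon\in(0,1)$ such that $(\log y_i)'>N+2M$ for $0<s\le\varepsilon$ on all $E_{ij}$.

Apply Lemma 4.2 to
$$Z=\{w\in E_{ij}\mid s\le1-\varepsilon,\ (H_{kj}(y_k))'\le-1\}.$$
Multiply the result by a cutoff function of $y_k$ to obtain a function $\theta_{kj}$ which also vanishes near $e_k$, and which still equals $1$ on the part $s\ge\varepsilon$ of $E_{kj}$. The form $\theta_{kj}\,d(H_{kj}(y_k))$ is smooth and closed near $\Delta$. Let $L_{kj}$ be a primitive. On $E_{ij}$ we then have
$$(L_{ij}-L_{kj})'\ge N\ \ (s\ge\varepsilon),\qquad L_{kj}'\ge-1\ \ (s\le1-\varepsilon),\qquad|L_{kj}'|\le M.$$
Applied to the reversed edge $E_{ji}$, the last two estimates show that on $E_{ij}$ we have $L_{ki}'\le1$ for $s\ge\varepsilon$, and $|L_{ki}'|\le M$ throughout.

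Put $L_i=L_{ij}+L_{ik}$. On $E_{ij}$, both summands and $\log y_i$ are nondecreasing. For $s\ge\varepsilon$ we obtain $(L_i-L_k)'\ge N-1$, and for $s\le\varepsilon$ we obtain $(L_i-L_k)'\ge-2M$. In both cases (4.3) follows. ∎

### 4.2 The Chart

**Theorem 4.4.** *For $m=3$, conditions (SOC) and (RC) imply the existence of a convex chart.*

*Proof.* For a large $\nu$ and a subsequently chosen small $\delta\in(0,1]$, define
$$\ell_i=\log(y_i+\delta)+L_i,\qquad Y_i=e^{\nu\ell_i},\qquad u=\frac{Y}{Y_1+Y_2+Y_3}.$$

*Property (b).* Locally $Y_i=\psi_i(y_i)$, where $\psi_i(t)=((t+\delta)e^{\Lambda(t)})^\nu$ and $\Lambda'\ge0$. Thus $\psi_i'>0$ and
$$\frac{\psi_i''}{\psi_i}\ge\nu\Big(\frac{\nu-1}{(t+\delta)^2}+\Lambda''\Big).$$
By compactness of $\Delta$, this is nonnegative for large $\nu$, uniformly in $\delta$.

At $w\in\Delta$ put $\mu_i=w_i/\psi_i'$. By (3.2), $\mu^\top DY=0$, and the Hessian of $\mu^\top Y$ with $\mu$ held fixed is positive definite. Since $DY$ has rank two and $\mu^\top Y>0$, the vector $Y$ is not in the range of $DY$. So $u$ is a local diffeomorphism.

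Along a nonconstant affine line in the coordinates $u$, we have $Y=\rho u$ with $\rho>0$. Differentiating twice gives $\ddot Y=aY+b\dot Y$ for certain scalars $a,b$. Multiplication by $\mu$ shows that $a>0$. If $\dot y_i=0$, then $\psi_i'\,\ddot y_i=\ddot Y_i=aY_i>0$. This proves (b).

*A criterion for the edges.* Fix $E_{ij}$ and put
$$(P,Q)=\Big(\frac{Y_i}{Y_k},\frac{Y_j}{Y_k}\Big),\qquad\alpha=(\ell_i-\ell_k)',\qquad\beta=(\ell_k-\ell_j)'.$$
The projective change from $u$ to $(P,Q)$ preserves convexity in both directions. Along the edge, $P'=\nu\alpha P$ and $Q'=-\nu\beta Q$, so that
$$P'Q''-Q'P''=\nu^2PQ\,D,\qquad D:=\beta(\nu\alpha^2+\alpha')+\alpha(\nu\beta^2-\beta').$$

The image of $\Delta$ lies to the left of this curve. To see this, let $\omega$ point into $\Delta$ and be $\langle\cdot,\cdot\rangle_w$-orthogonal to the edge. By (3.1), $dy_i\,\omega=dy_j\,\omega=0$ and $dy_k\,\omega<0$. So the image of $\omega$ is a positive multiple of $(P,Q)$. Moreover, $P'Q-Q'P=\nu PQ(\ell_i-\ell_j)'>0$ by (4.1). It therefore suffices for local convexity to prove $D>0$ on $[0,1]$.

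*The ends of an edge.* Reversing the edge exchanges $\alpha$ and $\beta$ and preserves $D$, so we only treat the end $s=0$. Write $\alpha=\kappa+\gamma$ with $\kappa=y_i'/(y_i+\delta)\ge0$. The functions $\beta$ and $\gamma$ are smooth in $(s,\delta)\in[0,\frac12]\times[0,1]$ and do not depend on $\nu$. By (4.3) for $E_{ji}$, we have $\beta>0$ at $\delta=0$. Hence, for some constant $K$ and all small $\delta$,
$$\beta\ge1/K,\qquad|\beta|,|\beta'|,|\gamma|,|\gamma'|\le K\qquad\text{on }[0,\tfrac12].$$
By (4.1), $y_i(0)=y_i'(0)=0<y_i''(0)$. So there is $s_0\in(0,\frac12)$ such that, for all small $\delta$, we have $y_i''/(y_i+\delta)>K$ on $[0,s_0]$ and $y_i'/y_i>4K$ on $(0,s_0]$. Let $\nu\ge\max(4,K^3)$, so that $\nu\beta^2-\beta'\ge0$, and note that
$$\alpha'=\frac{y_i''}{y_i+\delta}-\kappa^2+\gamma'.$$
We distinguish two cases for $s\in[0,s_0]$.

- If $\kappa\ge2K$, then $\alpha\ge\kappa/2$. Hence $\nu\alpha^2+\alpha'>0$, and $D>0$.
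- If $\kappa<2K$, then $y_i<\delta$. The term $\beta y_i''/(y_i+\delta)$ of $D$ is then at least a positive constant times $1/\delta$, while all other terms are bounded in terms of $K$ and $\nu$. So $D>0$ once $\delta$ is small in dependence on $\nu$.

*The middle of an edge.* Take a common $s_0$ for all six ends. On $[s_0,1-s_0]$ and for $\delta=0$, both $\alpha$ and $\beta$ are positive by (4.3). Hence $D>0$ there for large $\nu$, and this persists for small $\delta$.

We now fix first $\nu$ and then $\delta$ so that all requirements hold. The image of $\Delta$ is locally convex along the edges. Near a vertex it is locally an intersection of two convex sets. Lemma 2.5 shows that $u$ is injective on $\Delta$ and that (a) holds. ∎

### 4.3 The Characterization

**Theorem 4.5.** *Let $f_1,\dots,f_m$ be smooth, positive and coercive on $\mathbb R^n$. Let $m=2$, or let $m=3$ and assume (RC). Then the following are equivalent.*

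*(a) Condition (SOC) holds.*

*(b) $MOP$ is convexifiable.*

*(c) There are a bounded open convex set $C$, a smooth diffeomorphism $\Gamma:C\to\mathbb R^n$ and $\bar p\ge1$ such that, for every $p\ge\bar p$, all functions $f_i^p\circ\Gamma$ have positive definite Hessians on $C$.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Lemma 2.3. Assume (a). Under (RC), a convex chart exists, namely the identity for $m=2$ and the chart of Theorem 4.4 for $m=3$. Lemmas 3.3 and 3.4 then give (c).

If $m=2$ and (RC) fails, both gradients vanish at some point $x$. By Lemma 3.1, $S=\{x\}$, and both Hessians are positive definite at $x$ by (SOC). So Lemma 3.4 applies directly. ∎

In the situation of the theorem, a single $\Gamma$ makes all weighted sum problems and all $\varepsilon$-constraint problems of $f^p$ convex at once.

## 5 Six and More Objectives

Lemma 3.1 holds for every $m$, so one might expect the same of Theorem 4.5. However, two nearly opposite objectives force their level curves to be nearly straight in any convex parametrization. Three families of curves can cross in more ways than three families of lines.

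The count below adapts the standard proof that most pseudoline arrangements are not stretchable (see [4] and [8, Section 6.2]). Non-stretchability also serves as an obstruction to convex realizations in [6].

**Theorem 5.1.** *For every $m\ge6$ and $n\ge m+2$, there is a map $f:\mathbb R^n\to\mathbb R^m$ with smooth, positive and coercive components which satisfies (SOC) and (RC) and has the following property. There is no continuous surjection $\Gamma$ from a convex subset of any $\mathbb R^k$ onto $\mathbb R^n$ for which all $f_i\circ\Gamma$ are quasiconvex. In particular, $MOP$ is not convexifiable.*

*Proof.* We construct the problem, verify the two conditions, and then exclude $\Gamma$.

*The construction.* Consider affine functions $A_i,B_j,D_l$ on $\mathbb R^2$, where $i,j\in[N]$ and $2\le l\le2N$. Call $\sigma\in\{-1,1\}^{N\times N}$ *realizable* if they can be chosen so that, for all $i,j$, the functions $A_i$ and $B_j$ have a unique common zero, at which $D_{i+j}$ has sign $\sigma_{ij}$.

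By Cramer's rule, this sign is that of $\det(\nabla A_i,\nabla B_j)\det(A_i,B_j,D_{i+j})$. This is a polynomial of degree five in at most $12N$ coefficients. By Theorem 2.6, for $N\ge12$ at most $(5eN/3)^{12N}$ of the $2^{N^2}$ patterns are realizable. We fix a large $N$ and a pattern $\sigma$ that is not.

Choose $\gamma>0$ and a smooth function $b$ supported in $[\frac12,N+\frac12]^2$ with
$$b(i,j)=\gamma\sigma_{ij},\qquad|b|,|\nabla b|\le\tfrac14,\qquad\|D^2b\|\le\tfrac1{4N}.$$
Put $q(x)=x_1+x_2+b(x)$ and $h=(x_1,-x_1,x_2,-x_2,q,-q,0,\dots,0)$. For $(x,z)\in\mathbb R^2\times\mathbb R^{n-2}$ and small $\varepsilon>0$, define
$$f_l=h_l(x)+\rho_l,\qquad\rho_l=\varepsilon|x|^2+|z-\varepsilon e_l|^2,\qquad l\in[m].$$
These functions are coercive. Adding a constant makes them positive and affects nothing below. All $O(\varepsilon)$ terms have constants depending only on $N$.

*The two conditions.* At a critical pair, $z=\varepsilon\sum_l\lambda_le_l$. The partial gradients $\nabla_zf_l=2(z-\varepsilon e_l)$ then span a space of dimension $m-1$, so (RC) holds.

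For $v=(\xi,\zeta)\neq0$, the quadratic form in (SOC) equals

$$(\lambda_5-\lambda_6)\,\xi^\top D^2b(x)\xi+2\varepsilon|\xi|^2+2|\zeta|^2.\tag{5.1}$$

It is positive unless $\lambda_5+\lambda_6>0$ and $x\in\operatorname{supp}b$. In that situation $|x|\le2N$, and there are two cases.

- If $\lambda_1=\dots=\lambda_4=0$, criticality gives $(\lambda_5-\lambda_6)\nabla q=-2\varepsilon x$. Since $|\nabla q|\ge1$, we get $|\lambda_5-\lambda_6|\le4N\varepsilon$, and (5.1) is positive.
- Otherwise, the equations for $v$ in (SOC) show that $\nabla q^\top\xi$ and one of $\xi_1,\xi_2$ are $O(\varepsilon)|v|$. Hence $|\xi|=O(\varepsilon)|v|$, and (5.1) is positive for small $\varepsilon$.

*The obstruction.* Suppose that $\Gamma$ exists. Choose preimages of the three points with $z=0$ and $x=(0,0)$, $(3N,0)$, $(0,3N)$. Map a plane triangle with vertices $a^0,a^1,a^2$ affinely onto their convex hull. Via $\Gamma$, we regard $x_1,x_2,q,\rho_l,f_l$ as continuous functions on this triangle. The $f_l$ are then quasiconvex.

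Let $\phi$ be one of $x_1,x_2,q$, and let $f_\pm=\pm\phi+\rho_\pm$ be the corresponding pair of objectives. We use the following observation.

> $(*)$ If $\phi=c+O(\varepsilon)$ and all $\rho_l=O(\varepsilon)$ at both ends of a segment, then the same holds on the whole segment.

Indeed, quasiconvexity gives $\pm(\phi-c)+\rho_\pm\le O(\varepsilon)$ on the segment, and $0\le\rho_l\le2\rho_++4\varepsilon^2$. By $(*)$, all $\rho_l$ are $O(\varepsilon)$ on the sides $a^0a^1$ and $a^1a^2$. Moreover, $x_2=O(\varepsilon)$ on the former and $q=3N+O(\varepsilon)$ on the latter.

For $c\in[2N]$, the sets $\{f_+\le c-\varepsilon\}$ and $\{f_-\le-c-\varepsilon\}$ are nonempty, compact, convex and disjoint. Choose an affine function that is negative on the first and positive on the second. Call it $A_c$, $B_c$ or $D_c$ according as $\phi$ is $x_1$, $x_2$ or $q$. At points where all $\rho_l$ are $O(\varepsilon)$, it has the sign of $\phi-c$ unless $\phi-c=O(\varepsilon)$.

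Fix $i,j\in[N]$. The function $A_i$ is positive at $a^1$ and negative at $a^0$ and $a^2$. So it has zeros $P$ on $a^0a^1$ and $Q$ on $a^1a^2$. By $(*)$, on the segment $PQ$ we have $x_1=i+O(\varepsilon)$, and all $\rho_l$ are $O(\varepsilon)$. Furthermore,
$$x_2(P)=O(\varepsilon),\qquad x_2(Q)\ge3N-i-\tfrac14-O(\varepsilon)\ge j+1.$$
Hence $B_j(P)<0<B_j(Q)$. So $A_i$ and $B_j$ have a unique common zero, and it lies on $PQ$. At this point $x=(i,j)+O(\varepsilon)$, and therefore
$$q=i+j+\gamma\sigma_{ij}+O(\varepsilon).$$
If $\varepsilon$ is small compared with $\gamma$, then $D_{i+j}$ has sign $\sigma_{ij}$ there. This choice of $\varepsilon$ does not depend on $\Gamma$. Thus $\sigma$ is realizable, a contradiction.

Finally, if $\varphi_i\circ f_i\circ\Gamma$ is convex and $\varphi_i$ is strictly increasing, then $f_i\circ\Gamma$ is quasiconvex. So $MOP$ is not convexifiable. ∎

## 6 Conclusion

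For smooth, positive and coercive unconstrained problems with two objectives, the local condition (SOC) is equivalent to convexifiability on the whole space. The same is true for three objectives under (RC). In both cases the power transformation is the only image space transformation one needs.

With six or more objectives this equivalence breaks down. By Lemma 3.1, powers still make every efficient point of the problems in Theorem 5.1 supported, and they leave every weighted sum with a single critical point. Nevertheless, these problems are not convex in any parametrization.

Three questions remain. First, we do not know whether Theorem 4.5 holds for four or five objectives under (RC), or for three objectives without it. For the former, Theorem 3.5 shows that constructing convex charts would suffice. Second, we have not treated constrained problems, so the question from [11] about a uniform exponent is settled here only in the unconstrained case under (SOC). Third, our construction of $\Gamma$ and $p$ uses the efficient set. It is therefore a structure theorem, and computing these objects directly from the problem data is open.

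## References

[1] C. Bjorndahl, Y. Karshon. Revisiting Tietze–Nakajima: local and global convexity for maps. *Canad. J. Math.* 62 (2010), 975–993.

[2] G. Debreu. Definite and semidefinite quadratic forms. *Econometrica* 20 (1952), 295–300.

[3] W. Fenchel. *Convex Cones, Sets and Functions.* Lecture notes, Princeton University, 1953.

[4] J. E. Goodman, R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.* 1 (1986), 219–227.

[5] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto. Topology of Pareto sets of strongly convex problems. *SIAM J. Optim.* 30 (2020), 2659–2686. arXiv:1904.03615.

[6] A. Kunin, C. Lienkaemper, Z. Rosen. Oriented matroids and combinatorial neural codes. *Combinatorial Theory* 3 (2023).

[7] D. Li. Convexification of a noninferior frontier. *J. Optim. Theory Appl.* 88 (1996), 177–196.

[8] J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.

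[9] J. Milnor. *Morse Theory.* Princeton University Press, 1963.

[10] F. Neussel, O. Stein. On image space transformations in multiobjective optimization. Optimization Online, 2025.

[11] F. Neussel, O. Stein. On supportedness-promoting image space transformations in multiobjective optimization. *Optimization* (2026). DOI 10.1080/02331934.2026.2680422.

[12] S. Smale. Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In *Dynamical Systems*, Academic Press, 1973, 531–544.

[13] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968), 167–178.
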